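# Lost spikes and fractional order in time of a finite volume scheme for 2D stochastic spiking neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we ask whether the finite volume scheme of Aymard, Campillo and Veltz delivers to the network all the spikes that its neurons fire. We consider adaptive exponential neurons with a stable linear part and spiking rate $c_0+ce^v$, a constant time step $h$, and a potential cutoff $v_{\max}=O(\log(1/h))$. We first prove that the isolated neuron converges exponentially fast to a unique invariant density, which settles a conjecture of these authors when the linear part is stable. We then show that the steady states of the scheme converge, along subsequences, to stationary mean-field solutions, for every coupling strength and without a Courant–Friedrichs–Lewy condition. However, if $c<1$, $he^{v_{\max}}$ has a positive or infinite limit, and the mesh is $o(1/\log(1/h))$, they lose $\kappa\Theta h^c+o(h^c)$ spikes per unit time. Here $\kappa>0$ is explicit, and $\Theta>0$ whenever the neuron has no rest point. On sufficiently fine and wide grids, this loss is the leading error. For the parameters of the original convergence test, $\Theta>0$ and the exponent is $1/e$. A variant of the scheme with the same sparsity has steady states that do not depend on $h$.

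## 1. Introduction

Population density methods replace a large network of neurons by one transport equation. For two-dimensional (2D) nonlinear neurons, such as the adaptive exponential model [5], this equation is hard to discretise because its characteristics blow up in finite time. Aymard, Campillo and Veltz [1] introduced a network of such neurons with stochastic spiking, and a finite volume scheme for its mean-field equation. The scheme alternates spiking steps with an implicit upwind step, which is meant to remove the Courant–Friedrichs–Lewy (CFL) condition. They proved that it conserves mass and positivity, described it as second order in time, and left its convergence open.

The scheme counts spikes in two ways. It moves a certain mass to the reset line, and it feeds a certain firing rate back to the network as a current. In the equation the two counts are equal. *Do they agree in the scheme, and if not, how many spikes are lost?*

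We answer this for the nonlinearity $e^v-av$ and the rate $c_0+ce^v$, a family that contains all the simulations of [1]. The mechanism is as follows. A neuron at a high potential $v$ is about $e^{-v}$ time units away from blow-up, so its spiking rate is about $c$ divided by the time it has left. It therefore survives until the last time step $h$ before blow-up with a probability of order $h^c$. The scheme resets a fixed fraction of these neurons without transmitting their spikes. For $c<1$, this is much larger than a first order error.

Theorem 4.1 identifies the loss at a steady state, with its constant, when the cutoff $v_{\max}$ is high enough for such neurons to be on the grid. On sufficiently fine and wide grids, Theorem 4.3 shows that all other errors are smaller: to leading order, the scheme computes an exact stationary solution for an external current shifted by a multiple of $h^c$. The convergence test of [1] uses the rate $0.1+e^{v-1}$, so that $c=1/e\approx0.37$. We prove that the multiple is not zero in that case.

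Finite volume schemes for piecewise deterministic Markov processes (PDMPs) are studied in [9, 10], for linear equations with non-explosive flows. Under regularity assumptions, Strang splitting of a PDMP has weak order two [4]. Upwind schemes have order $1/2$ on rough data [7, 14], and we borrow from [7] their interpretation as Markov chains. It is also classical that stiffness reduces the order of splitting [16], that splitting displaces steady states [15], and that boundaries can produce fractional orders [12]. Here the exponent is a parameter of the neuron and can be any number in $(0,1)$. We know of no earlier convergence result or error estimate for the scheme of [1].

Our analysis needs the long time behaviour of one neuron. It is conjectured in [1], for the nonlinearity $F(v)=e^v-v$ and the rate $e^v$, that there is a unique invariant distribution, that it has a density, and that it attracts exponentially fast. The closest result is due to Veltz [17]. For general convex $F$, he proves Harris recurrence, geometric ergodicity of the chain observed at spike times, and existence of stationary mean-field solutions. He assumes $\dot w=v-w$ and $\lim_{-\infty}F'<-3$, which excludes $e^v-v$. We prove the conjecture whenever the linear part of the flow is stable, whether it is a node or a focus.

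In Section 2, we present the model and study its invariant distribution. Section 3 describes the scheme and proves the convergence of its steady states. Section 4 is devoted to the order in time. In Section 5, we return to the test cases of [1] and correct the scheme.

## 2. The stochastic neuron and its invariant distribution

### 2.1. Model

Between spikes, the state $x=(v,w)$ of a neuron driven by a constant current $A$ follows the flow $\Phi_t$ of
$$\dot v=\mathcal V(v,w):=e^v-av-w+A,\qquad \dot w=\mathcal W(v,w):=(bv-w)/\tau .$$
The neuron spikes at rate $\lambda(v)=c_0+ce^v$, and then jumps to $\sigma x:=(\bar v,w+\bar w)$. Throughout the paper,
$$a,\tau,\bar w,c>0,\qquad c_0\ge0,\qquad b>-a .\tag{2.1}$$
The last condition says that the linear part of the flow is stable. The semigroup is denoted by $P_t$, and the generator is
$$\mathcal L_A\varphi=\mathcal V\,\partial_v\varphi+\mathcal W\,\partial_w\varphi+\lambda\,(\varphi\circ\sigma-\varphi).$$

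Write $\mu(\varphi)=\int\varphi\,d\mu$. The mean-field equation of [1] is $\partial_t\mu=\mathcal L^*_{I+J\mu(\lambda)}\mu$, where $I$ is the external current and $J$ the coupling strength. We allow any real $I$ and $J$. A *stationary solution* is a probability $\mu$, with $\mu(\lambda)<\infty$, that is invariant for the neuron with current $A=I+J\mu(\lambda)$.

We set $\langle x\rangle=1+|x|$, and $W_1$ is the Wasserstein distance. The positive constants $C,\alpha$ may change from line to line. They are uniform for $A$ in a bounded set.

### 2.2. Estimates

**Lemma 2.1.** *For $K$ large, the set $\mathcal E=\{e^v>K(1+|w|)\}$ does not meet the reset line $\{v=\bar v\}$, and has the following properties.*

1. *It is forward invariant, and $e^v/2\le\mathcal V\le2e^v$ on it. A trajectory issued from $(v_1,w_1)\in\overline{\mathcal E}$ blows up, with $1+|w|\le2(1+|w_1|)$. The neuron follows it up to a level $\ell\ge v_1$ with a probability between $C^{-1}e^{-c(\ell-v_1)}$ and $Ce^{-c(\ell-v_1)}$.*
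2. *As long as a trajectory stays outside $\mathcal E$, it satisfies $|x_t|\le C(1+e^{-\alpha t}|x_0|)$.*

*Proof.* The bounds on $\mathcal V$ are clear for large $K$. In $\overline{\mathcal E}$ we may use $v$ as time, and $|\frac{d}{dv}\log(1+|w|)|\le Cve^{-v}$. For large $K$, this is less than $1$, and its integral over $v\ge\log K$ is less than $\log2$. This gives the invariance and the bound on $w$. The survival probability is $\exp(-\int_{v_1}^\ell\lambda/\mathcal V\,dv)$, and $|\lambda/\mathcal V-c|\le C(v+e^{v_1})e^{-v}$ has a bounded integral.

For the second point, let $\beta=2a+b>0$. Then
$$\frac{d}{dt}(\beta v^2+\tau w^2)=2\beta v(e^v+A)-2\bigl[(w+av)^2+a(a+b)v^2\bigr].\tag{2.2}$$
The bracket is positive definite, and $ve^v\le C(1+|w|)^{3/2}$ outside $\mathcal E$. We conclude by Gronwall's lemma. ∎

Thus a trajectory is either bounded or enters $\mathcal E$. In both cases the neuron spikes almost surely, and it does so before blow-up.

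Let $L=|\bar v|+1$. Choose smooth nondecreasing functions $\psi$ and $\chi$ such that $\psi(v)=v$ for $v\le L$, $\psi$ is constant for $v\ge L+1$, $\chi=0$ for $v\le\bar v$, and $\chi=1$ for $v\ge\bar v+1$. Define
$$Q=1+\beta\psi(v)^2+\tau\bigl(w+\bar w\chi(v)\bigr)^2,\qquad \varepsilon=\tfrac12\min(c,1).$$
The function $Q$ is comparable to $1+v_-^2+w^2$.

**Lemma 2.2.** *For each integer $k\ge1$, there are $\alpha_k,C_k>0$, independent of $A\in\mathbb R$, such that*
$$\mathcal L_AQ^k\le-\alpha_kQ^k-\tfrac\beta2\lambda Q^{k-1}+C_k(1+A^2)^k.\tag{2.3}$$
*Moreover,*
$$\mathcal L_A\lambda^\varepsilon\le-\tfrac14\lambda^{1+\varepsilon}+CQ.\tag{2.4}$$

*Proof.* For $v\le L$, the derivative $\dot Q$ along the flow equals
$$-2\bigl[(w+av)^2+a(a+b)v^2\bigr]-2\tau\bar w\chi'(v)w^2+O\bigl((1+|A|)Q^{1/2}\bigr).$$
For $v>L$, it equals $-2w^2+O((1+|A|+v)Q^{1/2})$. Hence, with constants independent of $A$,
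$$\dot Q\le-\alpha Q+C(1+A^2+v_+^2).\tag{2.5}$$
Next, $Q\circ\sigma\le Q-\beta$ for $v\ge L$, and $Q\circ\sigma\le Q+CQ^{1/2}$ everywhere. Since $\lambda$ is bounded on $\{v\le L\}$,
$$\lambda\,(Q^k\circ\sigma-Q^k)\le-\beta\lambda Q^{k-1}+C_kQ^{k-1/2}.$$
As $v_+^2\le\eta\lambda+C_\eta$ for every $\eta>0$, Young's inequality gives (2.3).

Finally, $0\le\lambda'\le\lambda$, $e^v\lambda'\le\lambda^2/c$ and $\mathcal V\le e^v+CQ^{1/2}$. Therefore
$$\mathcal L_A\lambda^\varepsilon\le(\varepsilon/c-1)\lambda^{1+\varepsilon}+CQ^{1/2}\lambda^\varepsilon+C\lambda,$$
and (2.4) follows from Young's inequality. ∎

By (2.3) with $k=1$ and a stopped Dynkin formula, the mean number of spikes before time $t$ is at most $C(Q(x)+t)$. The process is thus defined for all times. For small $\eta>0$, the function $U=Q+\eta\lambda^\varepsilon$ satisfies
$$\mathcal L_AU\le C-\alpha U,\qquad\langle x\rangle^2\le CU,\tag{2.6}$$
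and $U\le C\langle x\rangle^2$ on the reset line.

### 2.3. Invariant distribution

**Theorem 2.3.** *Assume (2.1). For every $A$, the neuron has a unique invariant probability $\mu_A$. It has a density, $\mu_A(Q^k+\lambda^{1+\varepsilon})\le C_k$ for all $k$, and*
$$|P_tf(x)-\mu_A(f)|\le Ce^{-\alpha t}U(x)\qquad\text{whenever }|f|\le U.\tag{2.7}$$
*The constants are uniform for bounded $A$. The maps $(x,A)\mapsto P_t(x,\cdot)$ and $A\mapsto\mu_A$ are continuous for $W_1$.*

*Proof.* On the event that exactly $n$ spikes occur before $t$, the spike times have a density. It is positive and continuous in $(x,A,t_1,\dots,t_n,t)$ on the open set where no piece of the trajectory blows up, and the final position is smooth there. By Fatou's lemma, $P_tf(x)$ is lower semicontinuous in $(x,A)$ for bounded continuous $f\ge0$. Applying this also to $\|f\|_\infty-f$ gives weak continuity, and (2.6) improves it to $W_1$ continuity.

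*Minorisation.* We combine accessibility with a submersion argument, as in [3]. Fix a current $A_0$ and a compact set $\mathcal K$. Let $x_*=(\bar v,w_*)$, where $w_*$ is large and $\mathcal K\subset\{w<w_*\}$. The lower bounds below are uniform for $A$ near $A_0$.

Consider the position after two spikes,
$$\Phi_{t-t_2}\,\sigma\,\Phi_{t_2-t_1}\,\sigma\,\Phi_{t_1}x .$$
At $x=x_*$ and $t_1=t_2=t=0$, its derivative in $t_1$ is $(0,\bar w/\tau)$. Its derivative in $t_2$ has first component $-\mathcal V(\sigma^2x_*)\neq0$. These two vectors remain independent for small $0<t_1<t_2<t$. The inverse function theorem provides open balls $B\ni x_*$ and $O\subset\{w<w_*+3\bar w\}$, an open interval $\mathcal I$ and $\eta>0$ such that
$$P_t(x,\cdot)\ge\eta\,\mathrm{Leb}|_O\qquad\text{for }x\in B,\ t\in\mathcal I .$$

Every $x$ with $w<w_*+3\bar w$ can be steered to $x_*$. First apply $\sigma$, at least once, until $w\in[w_*,w_*+4\bar w]$. Within any fixed distance of $x_*$, the vector field divided by $w_*$ tends uniformly to $(-1,-1/\tau)$ as $w_*\to\infty$. So the flow then brings $w$ down to $w_*-\bar w$, and one more spike leads to $x_*$. Perturbing the waiting times, we find $s(x)>0$ such that $P_{s(x)}(\cdot,B)$ has a positive lower bound near $x$.

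The set of times $t$ for which $P_t(\cdot,B)$ has a positive lower bound on $B$ is stable under addition. It contains $\mathcal I+s(x)$ for any $x\in O$, hence it contains a half-line. Covering $\mathcal K$ by finitely many of the above neighbourhoods, we obtain a single $t$ and $\eta'>0$ with $P_t(x,\cdot)\ge\eta'\mathrm{Leb}|_O$ on $\mathcal K$.

*Convergence.* We use Harris' theorem [11, Theorems 1.2 and 1.3]. Suppose that a kernel satisfies $PU\le\vartheta U+K'$ with $\vartheta<1$, and dominates a fixed nonzero measure on $\{U\le R'\}$ for some $R'>2K'/(1-\vartheta)$. Then it converges geometrically to a unique invariant probability in the total variation norm weighted by $U$, with constants depending only on these data.

By (2.6), the ratio $K'/(1-\vartheta)$ can be taken independent of $t$ for $P=P_t$. So we may first choose $\mathcal K=\{U\le R'\}$ and then $t$. This gives uniqueness and (2.7), and hence the continuity of $\mu_A$. The moment bounds follow from (2.3) and (2.4) by time averaging and Fatou's lemma.

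*Density.* We claim that $P_t$ preserves absolute continuity. The maps
$$(x,t)\mapsto\bigl(t,w(\Phi_tx)\bigr),\qquad(s,w,t)\mapsto\bigl(t,w(\Phi_{t-s}(\bar v,w))\bigr)$$
are submersions almost everywhere. For the second one, this holds because it is analytic on a connected domain and is a submersion at $t=s$. If the initial state has a density, then by induction so does the pair formed by the $n$-th spike time and the value of $w$ at that time. Finally, $(s,w)\mapsto\Phi_{t-s}(\bar v,w)$ is a local diffeomorphism wherever $\mathcal V(\bar v,w)\ne0$. This proves the claim.

It follows that the absolutely continuous part of $\mu_A$ is invariant. It is nonzero by the minorisation, so it equals $\mu_A$. ∎

Let $\gamma(A)=\mu_A(\lambda)$ be the stationary firing rate. Stationary solutions are the $\mu_A$ with $A=I+J\gamma(A)$. The moment bounds justify the identity $\mu_A(\mathcal L_A\varphi)=0$ for the Lipschitz functions $\varphi$ used below. For $\varphi=w$, it reads
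$$\tau\bar w\,\gamma(A)=\mu_A(w-bv),\tag{2.8}$$
so $\gamma$ is continuous.

### 2.4. Spikes fired close to blow-up

The identity $\mu_A(\mathcal L_A\varphi)=0$ can fail for $\varphi=e^{cv}$. For $c<1$, define
$$\Theta(A):=\mu_A(\mathcal L_Ae^{cv})=\mu_A\Bigl(\bigl[c(A-av-w)-c_0\bigr]e^{cv}\Bigr)+e^{c\bar v}\gamma(A).\tag{2.9}$$
The integrand is bounded by $C(Q^k+\lambda)$ for large $k$, so $\Theta$ is finite and continuous. The next formula is analogous to the one for the defect of a strict local martingale [8].

**Proposition 2.4.** *Let $c<1$. Then*
$$\Theta(A)=\lim_{\ell\to\infty}e^{c\ell}\mu_A(\lambda\mathbf 1_{v>\ell}).$$
*It is positive if and only if $\mu_A$ charges the set of points with an unbounded trajectory. This holds when the flow has no equilibrium, that is, when $A>(a+b)(\log(a+b)-1)$.*

*Proof.* For $\ell>\bar v$, the test function $e^{c\min(v,\ell)}$ gives
$$\mu_A(\mathbf 1_{v<\ell}\,\mathcal L_Ae^{cv})=(e^{c\ell}-e^{c\bar v})\,\mu_A(\lambda\mathbf 1_{v>\ell}),$$
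and the formula follows.

By Lemma 2.1 and invariance, $\mu_A$ charges the unbounded trajectories if and only if $\mu_A(\mathcal E)>0$. Now $\mu_A(\lambda\mathbf 1_{v>\ell})$ is the mean number of spikes fired from above $\ell$ in one unit of time, and trajectories in $\mathcal E$ blow up within time $2/K\le1$. Hence
$$\mu_A(\lambda\mathbf 1_{v>\ell})\ge C^{-1}e^{-c\ell}\mu_A(\mathcal E\cap\{v\le\ell\}),$$
and $\Theta(A)\ge C^{-1}\mu_A(\mathcal E)$. Conversely, if $\mu_A(\mathcal E)=0$, then $e^v\le CQ^{1/2}$ almost everywhere. In that case $\lambda e^{cv}$ is integrable and $\Theta(A)=0$.

Finally, by the Poincaré–Bendixson theorem, a planar flow without equilibrium has no bounded forward trajectory. ∎

## 3. Numerical method

### 3.1. The finite volume scheme

We use a regular grid on $[v_{\min},R]\times[w_{\min},w_{\max}]$, where $R=v_{\max}$, and put $\delta=\max(\Delta v,\Delta w)$. To avoid rounding, we take $\bar v$ to be a grid value and $\bar w$ a multiple of $\Delta w$. A discrete density is identified with a probability on the nodes.

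The upwind divergence of [1], with null boundary fluxes, is $-\mathcal T_A^*$, where
$$\begin{aligned}\mathcal T_A\varphi={}&\mathcal V(v+\tfrac{\Delta v}2,w)_+D_v^+\varphi-\mathcal V(v-\tfrac{\Delta v}2,w)_-D_v^-\varphi\\&+\mathcal W(v,w+\tfrac{\Delta w}2)_+D_w^+\varphi-\mathcal W(v,w-\tfrac{\Delta w}2)_-D_w^-\varphi .\end{aligned}$$
Here $D^\pm$ are the forward and backward difference quotients, set to zero when they leave the grid. The operator $\mathcal T_A$ generates a Markov chain.

The spiking half step $\mathbf B$ moves a fraction $p(v)=1-e^{-h\lambda(v)/2}$ of the mass at $x$ to $\hat\sigma x=(\bar v,\min(w+\bar w,w_{\max}))$. With a constant time step $h$, the Strang splitting of [1] is
$$(1-h\mathcal T^*_{A^n})\,\nu^{n+1}=\mathbf B\mu^n,\qquad\mu^{n+1}=\mathbf B\nu^{n+1},\qquad A^n=I+J\mu^n(\lambda).\tag{3.1}$$

Two consecutive half steps produce zero, one or two spikes. Thus $\mathbf B^2=1+h\mathcal J^*$, where
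$$\mathcal J\varphi=\lambda_h\bigl[(1-\theta)\,\varphi\circ\hat\sigma+\theta\,\varphi\circ\hat\sigma^2-\varphi\bigr],\qquad\lambda_h=\frac{1-e^{-h\lambda}}h,\qquad\theta=\frac{p(\bar v)}{2-p(v)}\le Ch .$$
When $\mu=\mathbf B\nu$, the *transmitted* rate and the *fired* rate are respectively
$$r=\mu(\lambda)=\nu\bigl(\lambda e^{-h\lambda/2}+p\,\lambda(\bar v)\bigr),\qquad\hat r=\nu\bigl(\lambda_h(1+\theta)\bigr).$$
Indeed $h\hat r$ is the total mass moved by the two half steps applied to $\nu$.

To compare them, define
$$g(z)=1-e^{-z}-ze^{-z/2},\qquad m(z)=\frac{g(z)}{1-e^{-z}}=1-\frac{z/2}{\sinh(z/2)},\qquad y(v)=che^v.$$
The functions $m$ and $g$ increase from $0$ to $1$, and $g(z)\sim z^3/24$ at $0$. Since $p\le h\lambda_h$, $h\lambda=y+hc_0$ and $|g'(z)|\le C\min(1,z)$, we have
$$\hat r-r=h^{-1}\nu\bigl(g(y)\bigr)+O(h\hat r).\tag{3.2}$$

### 3.2. Properties

A *steady state* is a fixed point $\mu$ of (3.1). We write $\nu,A,r,\hat r$ for the associated quantities, so that $A=I+Jr$. Steady states exist by Brouwer's theorem, because (3.1) maps probabilities continuously to probabilities.

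**Lemma 3.1.** *At a steady state, $\nu(\mathcal T_A\varphi+\mathcal J\varphi)=0$ for all $\varphi$.*

*Proof.* We have $(1-h\mathcal T_A^*)\nu=\mathbf B^2\nu=(1+h\mathcal J^*)\nu$. ∎

So $\nu$ is invariant for a continuous time chain whose spiking rate saturates at $1/h$.

From now on, we fix $M$ and assume
$$R\le M\log(1/h).\tag{3.3}$$
This allows Courant numbers as large as any power of $1/h$. We call a sequence of discretisations *admissible* if it satisfies (3.3), $h\to0$, $\delta\to0$, and the four sides of the box go to infinity.

From $ze^{-z/2}\le1-e^{-z}$ and (3.3), we get
$$\tfrac12\min(\lambda,h^{-1})\le\lambda_h\le\min(\lambda,h^{-1}),\qquad0\le\lambda_h'\le\lambda_h,\qquad e^v\lambda_h'\le\lambda_h^2/c,\tag{3.4}$$
$$v_+\le C\log(2+\lambda_h)\quad\text{for }v\le R.\tag{3.5}$$

**Lemma 3.2.** *Fix $k\ge1$. If $h$ and $\delta$ are small enough and the box contains a large enough fixed square, then every steady state satisfies*
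$$|A|\le C,\qquad\nu\bigl(Q^k+\lambda_hQ^{k-1}+\lambda_h^{1+\varepsilon}\bigr)\le C_k,\tag{3.6}$$
*and $W_1(\mu,\nu)\le Ch$. The constants do not depend on the discretisation.*

*Proof.* We first check that (2.3) holds for $\mathcal T_A+\mathcal J$, with $\lambda_h$ in place of $\lambda$. There are three differences with Lemma 2.2.

- A move out of the box would not decrease $Q$, and $Q\circ\hat\sigma^j\le Q\circ\sigma^j$ for $j=1,2$. So the boundaries can only lower $(\mathcal T_A+\mathcal J)Q^k$.
- The function $Q$ does not depend on $v$ for $v\ge L+1$, and the first and second derivatives of $Q^k$ are $O(Q^{k-1/2})$. So the Taylor error in $\mathcal T_AQ^k$ is at most $C_k\delta Q^{k-1}(Q+A^2+v_+^2)$. For small $\delta$, it is absorbed in (2.5).
- Double spikes add at most $C_kQ^{k-1/2}$, because $\lambda_h\theta\le C$.

By (3.5), $v_+^2\le\eta\lambda_h+C_\eta$ still holds. This proves the discrete form of (2.3), and Lemma 3.1 gives $\nu(Q)\le C(1+A^2)$, with $C$ independent of $A$.

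Next, apply Lemma 3.1 to $\min((v-\bar v)_+,\ell)$. This gives
$$\ell\,\nu(\lambda_h\mathbf 1_{v\ge\bar v+\ell})\le C_\ell+|A|+\nu(|w|).$$
Hence $\nu(\lambda_h)\le C_\ell+C(1+|A|)/\ell$, with constants independent of $A$. Since $|A|\le|I|+2|J|\nu(\lambda_h)$, a large $\ell$ yields $|A|\le C$. The bounds involving $Q$ follow.

The function $\lambda_h^\varepsilon$ is increasing. Discarding the moves to the left and using (3.4),
$$\mathcal T_A\lambda_h^\varepsilon\le e^{2\delta}(\varepsilon/c)\lambda_h^{1+\varepsilon}+CQ^{1/2}\lambda_h^\varepsilon .$$
So (2.4) also carries over, which completes (3.6). Finally, by (3.5) and (3.6),
$$W_1(\mu,\nu)\le\nu(p\,|\hat\sigma x-x|)\le Ch\,\nu(\lambda_h\langle x\rangle)\le Ch.\qquad∎$$

For fixed $h$ and $R$, we call *saturated neuron* the following PDMP on $\{v\le R\}$. It follows the flow reflected at $v=R$, where $\dot v=\min(\mathcal V,0)$. It jumps according to $\mathcal J$, with $\sigma$ in place of $\hat\sigma$. It is well defined, since the vector field is Lipschitz on this half-plane and the rate is bounded.

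**Lemma 3.3.** *Consider steady states with $\delta\to0$, $v_{\min},w_{\min}\to-\infty$ and $w_{\max}\to\infty$. Assume that $A\to A_\infty$ and $\nu\to\nu_\infty$ weakly.*

1. *If $h\to0$ and $R\to\infty$, then $\nu_\infty=\mu_{A_\infty}$.*
2. *If $h$ and $R$ are fixed, then $\nu_\infty$ is invariant for the saturated neuron with current $A_\infty$.*

*Proof.* Until it leaves a given bounded set, the chain generated by $\mathcal T_A$ satisfies
$$X_t=X_0+\int_0^t(\mathcal V,\mathcal W)(X_s)\,ds+\mathcal M_t+O(\delta t)-(H_t,0).$$
Here $\mathcal M$ is a martingale with $\mathbb E|\mathcal M_t|^2\le C\delta t$, and $H$ is nondecreasing and grows only when $v=R$. The one-sided Skorokhod reflection map is Lipschitz for the uniform norm. By Doob's inequality and Gronwall's lemma, the chain converges in probability to the flow (reflected in case 2) whenever its starting point converges. The convergence is uniform on compact time intervals before blow-up.

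Generate the spikes of all processes from the same exponential variables, each spike occurring when the integrated rate reaches the next variable. The rates are positive and continuous, and converge locally uniformly. By induction, the spike times and the positions after the spikes converge. The limit process has finitely many spikes in $[0,t]$, and almost surely none at $t$.

Therefore $\mathbb E_{x_n}f(X_t)$ converges to its value for the limit process, for bounded continuous $f$ and $x_n\to x$. We can then pass to the limit in the invariance of $\nu$. ∎

**Theorem 3.4.** *Assume (2.1), and let $I,J\in\mathbb R$. Along an admissible sequence, the steady states are relatively compact for $W_1$. Every limit point $\mu_*$ is a stationary solution, and $r$ and $\hat r$ tend to $\mu_*(\lambda)$ along the corresponding subsequence.*

*Proof.* By (3.5) and (3.6), the currents and the second moments of $\nu$ are bounded. Along a subsequence, $A\to A_*$. By Lemmas 3.2 and 3.3, both $\nu$ and $\mu$ tend to $\mu_{A_*}$. The integrands defining $r$ and $\hat r$ tend to $\lambda$ locally uniformly, and are bounded in $L^{1+\varepsilon}(\nu)$. So $r,\hat r\to\gamma(A_*)$, and $A_*=I+J\gamma(A_*)$. ∎

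## 4. Order in time

### 4.1. Lost spikes

For $0<c<1$ and $0<Y\le\infty$, define
$$S(y)=\exp\Bigl(c\int_y^\infty\frac{1-e^{-z}}{z^2}\,dz\Bigr),$$
$$\kappa(c,Y)=\bigl(c\,e^{\gamma_{\rm E}-1}\bigr)^c\Bigl[S(Y)\,m(Y)+c\int_0^Y\frac{S(y)\,g(y)}{y^2}\,dy\Bigr].\tag{4.1}$$
Here $\gamma_{\rm E}$ is Euler's constant, and $S(\infty)=m(\infty)=1$. An integration by parts shows that the integral in $S$ is $1-\gamma_{\rm E}-\log y+o(1)$ as $y\to0$. Hence
$$1/S(y)\sim(e^{\gamma_{\rm E}-1}y)^c\ \text{ as }y\to0,\qquad1/S(y)\le C\min(1,y^c),\tag{4.2}$$
and $0<\kappa<\infty$.

**Theorem 4.1.** *Assume (2.1) and $c<1$. Consider an admissible sequence such that*
$$che^R\to Y\in(0,\infty],\qquad\Delta v\,\log(1/h)\to0.\tag{4.3}$$
*Then the steady states satisfy*
$$\hat r-r=\kappa(c,Y)\,\Theta(A)\,h^c+o(h^c).$$

*Proof.* We construct a test function $\varphi(v)$ which measures the expected loss during the current upstroke of a neuron. Let $v_1<\dots<v_{N_v}=R$ be the grid values, and $y_i=y(v_i)$. Define $\varphi$ by
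$$e^{v+\Delta v/2}D_v^+\varphi=h^{-1}\bigl[(1-e^{-y})\varphi-g(y)\bigr],\tag{4.4}$$
where the left side is zero at $v=R$.

Put $q(y)=(1-e^{-y})/y$ and $d=c\,\Delta v\,e^{-\Delta v/2}$. Then (4.4) reads
$$\varphi_{N_v}=m(y_{N_v}),\qquad\varphi_{i+1}-\varphi_i=d\,q(y_i)\bigl(\varphi_i-m(y_i)\bigr).\tag{4.5}$$
So $\varphi_i$ is a convex combination of $\varphi_{i+1}$ and $m(y_i)$. Since $m$ increases, backward induction gives $m(y_i)\le\varphi_i\le\varphi_{i+1}\le1$. Consequently
$$0\le D_v^\pm\varphi\le c\,\varphi.\tag{4.6}$$

The solution of (4.5) is
$$\varphi_i=\Pi_{i,N_v}m(y_{N_v})+d\sum_{j=i}^{N_v-1}\Pi_{i,j+1}\frac{g(y_j)}{y_j},\qquad\Pi_{i,j}=\prod_{l=i}^{j-1}\frac1{1+d\,q(y_l)}.$$
Because $q$ decreases and $yq$ increases,
$$\log(1+d\,q(y_l))=(1+O(\Delta v))\,c\int_{y_l}^{y_{l+1}}q(y)\,\frac{dy}y .$$
Fix $\ell>0$. For $v_i\ge-\ell$, we have $0\le\log S(y_i)\le C_\ell\log(1/h)$. By (4.3), therefore,
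$$\Pi_{i,j}=(1+o(1))\,S(y_j)/S(y_i),$$
uniformly for such $i$ and all $j\ge i$.

The sum then becomes a Riemann sum, in the variable $\log y$, of the function $S(y)g(y)/y\le C\min(y^{2-c},1/y)$. Thus $S(y_i)\varphi_i$ is bounded for $v_i\ge-\ell$, and converges to the bracket in (4.1) uniformly for $|v_i|\le\ell$. With (4.2) and (4.5), we obtain
$$h^{-c}\varphi\to\kappa e^{cv},\qquad h^{-c}D_v^\pm\varphi\to c\kappa e^{cv}\qquad\text{locally uniformly}.\tag{4.7}$$
Using also (3.4) and the monotonicity of $\varphi$, we get $h^{-c}\varphi\le C(1+\lambda_h^c)$ on the whole grid.

Now apply Lemma 3.1 to $\varphi$. By (4.4), it gives $h^{-1}\nu(g(y))=\nu(G)$, where
$$\begin{aligned}G={}&\bigl[\mathcal V(v+\tfrac{\Delta v}2,w)_+-e^{v+\Delta v/2}\bigr]D_v^+\varphi-\mathcal V(v-\tfrac{\Delta v}2,w)_-D_v^-\varphi\\&-e^{-y}\,\frac{1-e^{-hc_0}}h\,\varphi+\lambda_h\,\varphi(\bar v).\end{aligned}$$
Both $|\mathcal V_+-e^v|$ and $\mathcal V_-$ are at most $|A-av-w|$. Since $c<1$, (4.6) and (3.5) give, for large $k$,
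$$h^{-c}|G|\le C\langle x\rangle(1+\lambda_h^c)+C\lambda_h\le C(Q^k+\lambda_h).$$
By Lemma 3.2, this is bounded in $L^{1+\varepsilon}(\nu)$.

Along any subsequence with $A\to A_*$, we have $\nu\to\mu_{A_*}$. By (4.7), $h^{-c}G\to\kappa\,\mathcal L_{A_*}e^{cv}$ locally uniformly. Hence $h^{-c}\nu(G)\to\kappa\Theta(A_*)$. We conclude by (3.2) and the continuity of $\Theta$. ∎

**Remark.** As $Y\to0$, $\kappa(c,Y)\sim c^cY^{2-c}/(12(2-c))$. Making the constant small in this way requires $he^{v_{\max}}\ll1$, the kind of restriction that the implicit step was introduced to avoid.

The loss limits the accuracy on ordinary grids, for instance when $\delta$ is proportional to $h$.

**Corollary 4.2.** *In Theorem 4.1, assume also that $\delta=o(h^c)$, and that $\min(-w_{\min},w_{\max})\ge h^{-\eta}$ for some $\eta>0$. Let $\mu_*=\mu_{A_*}$ be a stationary solution with $\Theta(A_*)>0$, and let $r_*=\gamma(A_*)$. Then*
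$$\liminf h^{-c}\bigl(|r-r_*|+W_1(\mu,\mu_*)\bigr)>0.$$
*If $J\ne0$, then $\liminf h^{-c}\,W_1(\mu,\mu_*)>0$.*

*Proof.* Apply Lemma 3.1 to $w$. The boundary terms are at most
$$C\,\nu\bigl((\langle x\rangle+\lambda_h)\mathbf 1_{|w|\ge h^{-\eta}/2}\bigr),$$
which is $O(h)$ by (3.5) and (3.6) with $k$ large. So $\tau\bar w\,\hat r=\nu(w-bv)+O(\delta+h)$. Comparing with (2.8),
$$|\hat r-r_*|\le C\,W_1(\mu,\mu_*)+o(h^c).$$
If the first claim failed, we would have $A\to A_*$ and $\hat r-r=o(h^c)$ along a subsequence. This contradicts Theorem 4.1.

For the second claim, choose $f\in C_c^\infty(\{v\ne\bar v\})$ with $\mu_*(\partial_vf)\ne0$. Such an $f$ exists, since a probability density cannot be independent of $v$ on both half-planes. We have $(\mathcal T_A+\mathcal J)f=\mathcal L_Af+O(\delta+h)$ uniformly, and $\mathcal L_Af$ is Lipschitz. As $\mu_*(\mathcal L_{A_*}f)=0$,
$$|J(r-r_*)\,\mu_*(\partial_vf)|=|\mu_*(\mathcal L_Af)|\le C\,W_1(\mu,\mu_*)+o(h^c).$$
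The second claim now follows from the first. ∎

### 4.2. The loss is the leading error

To isolate the error in time, we take the grid fine and wide for each time step. Put $e_h=h^c$ if $c<1$, $e_h=h\log(1/h)$ if $c=1$, and $e_h=h$ if $c>1$.

**Theorem 4.3.** *Assume (2.1). Consider a sequence $(h,R)$ satisfying (3.3), with $h\to0$ and $che^R\to Y\in(0,\infty]$. There are numbers $\delta_0(h,R)>0$ such that the following holds for the steady states whenever*
$$\delta\le\delta_0,\qquad\min(-v_{\min},-w_{\min},w_{\max})\ge1/\delta_0 .$$

1. *If $c<1$, then*
$$W_1(\mu,\mu_A)=o(h^c),\qquad r=\gamma(A)-\kappa(c,Y)\,\Theta(A)\,h^c+o(h^c).$$
2. *If $c\ge1$, then $W_1(\mu,\mu_A)+|r-\gamma(A)|\le Ce_h$.*

*Proof.* *Step 1: reduction.* Fix an integer $k\ge3+c$. Let $\nu$ be an invariant law of the saturated neuron with current $A$, such that (3.6) holds. We shall prove, uniformly in such pairs $(A,\nu)$, that
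$$W_1(\nu,\mu_A)+h^{-1}\nu(g(h\lambda))\le Ce_h,\qquad W_1(\nu,\mu_A)=o(h^c)\ \text{ if }c<1.\tag{4.8}$$
Stationarity of $w$ gives $\tau\bar w\,\hat r=\nu(w-bv)$. By (2.8), we then also have $|\hat r-\gamma(A)|\le C\,W_1(\nu,\mu_A)$.

Now fix $(h,R)$, and refine and widen the grid. By Lemmas 3.2 and 3.3, the pairs $(A,\nu)$ of the scheme are relatively compact, and accumulate only at pairs of the above kind. The quantities $W_1(\nu,\mu_A)$, $h^{-1}\nu(g(h\lambda))$ and $|\hat r-\gamma(A)|$ are continuous in $(A,\nu)$. We can therefore choose $\delta_0\le h$ so that the scheme satisfies the same bounds up to an additive $h$. The theorem then follows from $W_1(\mu,\nu)\le Ch$, (3.2) and Theorem 4.1.

*Step 2: a formula over one interspike interval.* Let $f$ be 1-Lipschitz with $\mu_A(f)=0$, so that $|f|\le C\langle x\rangle$. Set $u=\int_0^\infty P_tf\,dt$. By (2.7), $|u|\le CU$. Moreover
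$$|u(x)-u(x')|\le\int_0^\infty W_1\bigl(P_t(x,\cdot),P_t(x',\cdot)\bigr)\,dt .$$
By Theorem 2.3 and dominated convergence, the right side is continuous in $(x,x',A)$. The functions $u$ are therefore equicontinuous on compact sets.

Start the exact neuron $X$ at a point $x$ of the reset line. Let $T$ be its first spike time, and $X_T$ its position after the reset. Put
$$Z=\int_0^Tf(X_t)\,dt+u(X_T).$$
The process $u(X_t)+\int_0^tf(X_s)\,ds$ is a martingale. By Lemma 2.1, either $T$ is bounded, or $X$ is bounded on $[0,T]$ and $T$ is integrable. In both cases, optional stopping gives $\mathbb E_xZ=u(x)$.

Define $X^h$, $T_h$ and $Z_h$ in the same way for the saturated neuron, with the same $f$ and $u$. Let $\pi$ be the stationary intensity of its positions after a jump:
$$\pi(\phi)=\nu\bigl(\lambda_h[(1-\theta)\,\phi\circ\sigma+\theta\,\phi\circ\sigma^2]\bigr).$$
By (3.6), $\pi(\langle x\rangle^{2k-2})\le C$. The Palm formulas for a stationary process with finite jump intensity and infinitely many jumps [2, Chapter 1], [6] state that
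$$\nu(\phi)=\int\mathbb E_x\int_0^{T_h}\phi(X_t^h)\,dt\;\pi(dx),\qquad\pi(\phi)=\int\mathbb E_x\phi(X^h_{T_h})\,\pi(dx).$$
Applying them to $f$ and to $u$ respectively,
$$\nu(f)=\int\mathbb E_x(Z_h-Z)\,\pi(dx).\tag{4.9}$$

*Step 3: bounds along one trajectory.* Lemma 2.1(2) remains true for the reflected flow, because reflection at $R>0$ lowers the left side of (2.2). The set $\mathcal E$ also remains invariant. Indeed, on $\{v=R\}$ the variable $w$ relaxes towards $bR$, and $K(1+|b|R)<e^R$ for large $R$.

Consider either neuron, at any point of its trajectory issued from $x$. Outside $\mathcal E$, we have $|x_t|\le C\langle x\rangle$, and the spiking rate is bounded below after a time $C\log(1+\langle x\rangle)$. The mean remaining time outside $\mathcal E$ is thus at most $C\langle x\rangle$.

Inside $\mathcal E$, from a level $\ell$ until the spike, Lemma 2.1(1) gives
$$\int\langle x_t\rangle\,dt\le C\langle x\rangle\,(\ell e^{-\ell}+R\,\xi).\tag{4.10}$$
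Here $\xi$ is the time spent at $v=R$. It is zero for the exact neuron. For the saturated one, it is dominated by an exponential variable of mean $1/\lambda_h(R)\le Ch$. Since $|\dot w|\le C\langle x_t\rangle$, the right side of (4.10) also bounds the remaining variation of $w$.

Recall that $hR\to0$, and that $u$ grows at most quadratically on the reset line. It follows that the remaining part of $Z$ or $Z_h$, including the final term $u$, has mean absolute value at most $C\langle x\rangle^2$.

*Step 4: coupling.* Let the two neurons move together until the time $\zeta$ at which the exact one spikes or reaches $v=R$. If it spikes, let the saturated one jump too with probability $\lambda_h/\lambda$. If this happens with a single spike, then $Z_h=Z$. Otherwise we say that the coupling *fails*, and each neuron that has not yet jumped continues independently.

Let $V=\sup_{t<T}v_t\ge\bar v$. We have $1-\lambda_h/\lambda\le h\lambda$ and $\theta\le Ch$, and $he^R$ is bounded below. So, given the exact neuron, the probability of failure is at most $C\min(1,he^V)$.

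Before entering $\mathcal E$, the trajectory satisfies $e^v\le C\langle x\rangle$. By Lemma 2.1, therefore, $\mathbb P_x(V>\ell)\le C\langle x\rangle^ce^{-c\ell}$, and
$$\mathbb P_x(\text{failure})\le C\,\mathbb E_x\min(1,he^V)=C\int_{-\infty}^{\log(1/h)}he^\ell\,\mathbb P_x(V>\ell)\,d\ell\le C\langle x\rangle^ce_h.\tag{4.11}$$
The Markov property at $\zeta$ and Step 3 give
$$|\mathbb E_x(Z_h-Z)|\le C\langle x\rangle^{2+c}e_h.\tag{4.12}$$
By (4.9), $W_1(\nu,\mu_A)\le Ce_h$. The first Palm formula also gives
$$h^{-1}\nu(g(h\lambda))=\nu\bigl(\lambda_h\,m(h\lambda)\bigr)=\int\mathbb E_x\,m\bigl(h\lambda(v^h_{T_h-})\bigr)\,\pi(dx).$$
Since $m(z)\le\min(1,Cz)$, this is at most $Ce_h$ by (4.11). We have proved the first part of (4.8).

*Step 5: the case $c<1$.* Restrict $x$ to a bounded set, and fix a large $\ell$. Failures with $v_\zeta\le\ell$ have probability at most $Che^\ell$, and double spikes have probability at most $Ch$. Both contribute $o(h^c)$ to $\mathbb E_x|Z_h-Z|$.

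Every other failure occurs in $\mathcal E$, above the level $\ell$. By (4.10), the remaining integrals of $f$ and the difference between the two reset positions are then at most $C(\ell e^{-\ell}+R\xi)$. Now $R\xi\to0$ in every $L^j$, and the functions $u$ are locally equicontinuous with quadratic growth. The conditional mean of $|Z_h-Z|$ is therefore at most $\omega(\ell)+o(1)$, where $\omega(\ell)\to0$ as $\ell\to\infty$.

By (4.11), $\limsup h^{-c}|\mathbb E_x(Z_h-Z)|\le C\omega(\ell)$, uniformly in $f$, $A$ and bounded $x$. Let $\ell\to\infty$. Large $x$ in (4.9) are controlled by (4.12) and the moment bound on $\pi$, since $2k-2>2+c$. This proves the second part of (4.8). ∎

**Corollary 4.4.** *In Theorem 4.3, let $c<1$. Then $\mu$ is within $o(h^c)$, for $W_1$, of an exact stationary solution of the mean-field equation with external current*
$$I_h=I-J\,\kappa(c,Y)\,\Theta(A)\,h^c+o(h^c).$$
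*If moreover $A\to A_*$, and $\gamma$ is differentiable at $A_*$ with $J\gamma'(A_*)\ne1$, then*
$$r-\gamma(A_*)=-\frac{\kappa(c,Y)\,\Theta(A_*)}{1-J\gamma'(A_*)}\,h^c+o(h^c).$$
*For $J=0$, the last formula holds without the differentiability assumption.*

*Proof.* The law $\mu_A$ is a stationary solution for the external current $I_h=A-J\gamma(A)=I+J(r-\gamma(A))$. For the second formula, expand $\gamma(A)$ in Theorem 4.3, using $A-A_*=J(r-\gamma(A_*))$. ∎

### 4.3. Transient regime

Spikes are also lost on every finite time interval. Fix $t_*>0$ and $N=\lfloor t_*/h\rfloor$. Let $\Psi=h\sum_{n<N}\mu^n(\lambda)$ be the number of spikes transmitted during the first $N$ steps, and $\hat\Psi$ the total mass reset during these steps. Both approximate the mean number of spikes per neuron.

**Proposition 4.5.** *Assume (2.1), $c<1$ and $J\ge0$. Consider an admissible sequence satisfying (4.3). Suppose that $\mu^0(\lambda)$ is bounded and that $\mu^0$ converges weakly to a law with full support, such as a Gaussian. Then, for small $h$,*
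$$\hat\Psi-\Psi\ge C^{-1}h^c-Ch\hat\Psi.$$
*In particular, $\Psi$ and $\hat\Psi$ cannot both be within $o(h^c)$ of the same real number.*

*Proof.* Summing (3.2) over $1\le n\le N-1$ gives
$$\hat\Psi-\Psi\ge\sum_{n=1}^{N-1}\nu^n(g(y))-Ch(1+\hat\Psi).\tag{4.13}$$
With $\varphi$ from (4.4) and a large constant $\Lambda$, put
$$z^n=1-w^2-\Lambda e^{-v/2}-2nh/t_*,\qquad f^n=\varphi\,(z^n)_+ .$$
We claim that
$$f^n-h\mathcal T_{A^n}f^n\le e^{-h\lambda}f^{n+1}+2g(y).\tag{4.14}$$

Where $z^n\le0$, the left side is nonpositive. Where $z^n>0$, we have $|w|<1$ and $v>2\log\Lambda$. Since $A^n\ge I$, there is no move to the left, and
$$\mathcal V(v+\tfrac{\Delta v}2,w)\ge e^{v+\Delta v/2}-Cv\ge e^v/2 .$$
Both $\varphi$ and $z^n$ are nondecreasing in $v$. By (4.4) and (4.6),
$$\mathcal T_{A^n}f^n\ge\mathcal T_{A^n}(\varphi z^n)\ge\lambda_hf^n-h^{-1}g(y)+\varphi\,\bigl[\tfrac\Lambda8e^{v/2}\mathbf 1_{v<R}-Cv\bigr],$$
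with $C$ independent of $\Lambda$. Also $f^n\le f^{n+1}+2h\varphi/t_*$. For $v<R$, (4.14) follows by taking $\Lambda$ large. For $v=R$, it follows because $hR\to0$, while $g(y(R))$ is bounded below.

Set $\nu^0=\mu^0$. By (3.1), $\nu^{n+1}(f-h\mathcal T_{A^n}f)\ge\nu^n(e^{-h\lambda}f)$ for all $f\ge0$. Since $f^{N-1}=0$ for small $h$, (4.14) telescopes to
$$2\sum_{n=1}^{N-1}\nu^n(g(y))\ge\mu^0(e^{-h\lambda}f^0).$$
By (4.7) and the support assumption, the right side is at least $C^{-1}h^c$. We conclude with (4.13). ∎

## 5. Test cases and a corrected scheme

### 5.1. The test cases of [1]

The invariant distributions and the Hopf test in [1] are computed with $c=1$. In the setting of Theorem 4.3, the steady state errors for these parameters are $O(h\log(1/h))$. The convergence test uses
$$a=5,\quad b=\tau=\bar v=1,\quad\bar w=1.5,\quad I=2,\quad J=3.1,\quad\lambda(v)=0.1+e^{v-1}.\tag{5.1}$$

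**Proposition 5.1.** *For the parameters (5.1), every stationary solution $\mu_A$ has $\Theta(A)>0$. Hence the loss in Theorem 4.1 and the shift $I-I_h$ in Corollary 4.4 are of exact order $h^{1/e}$, and Corollary 4.2 applies to every stationary solution.*

*Proof.* Suppose that $\Theta(A)=0$. We have $A\ge2$. At a point where $\dot v=0$ and $v\ge3$,
$$\ddot v=e^v-6v+A>0 .$$
So the set $\{v\le3\}\cup\{v>3,\ \mathcal V\ge0\}$ is invariant under the flow and the reset. By (2.7), it carries $\mu_A$. In its second part, $v$ increases and there is no equilibrium, so the trajectories are unbounded. Proposition 2.4 then gives $\mu_A(v>3)=0$.

Put $z=v-1$. Combining $\mu_A(\mathcal L_Av)=0$, (2.8) and $A=2+3.1\gamma(A)$, we find
$$\mu_A\bigl((e+1.6-z)e^z-6.1z-3.84\bigr)=0.$$
The function $(7.1-z)e^z$ is convex for $z\le5.1$, so it lies above its tangent $7.1+6.1z$ there. Hence
$$(5.5-e)\,\mu_A(e^z)\ge3.26 .$$
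This gives $\mu_A(e^z)>1$, so $\gamma(A)>1.1$ and $A>5.4>6(\log6-1)$. By Proposition 2.4, $\Theta(A)>0$, a contradiction. The last assertions follow from Theorem 3.4 and the continuity of $\Theta$. ∎

**Remark.** We have not estimated the size of $\Theta$ for (5.1). If it is small, the loss can be invisible on a plot, so there is no conflict with the agreement between methods observed in [1].

### 5.2. A scheme whose steady states lose no spikes

A fully implicit scheme, as in [9], has steady states independent of $h$, but the reset destroys the five-band structure of its matrix. Following an idea of Patankar [13], it is enough to treat the loss of mass implicitly and its reinjection explicitly:
$$(1-h\mathcal T_{A^n}^*+h\lambda)\,\rho^{n+1}=\rho^n+h\,\hat\sigma_\#(\lambda\rho^n),\qquad\mu^n=\frac{\rho^n}{\rho^n(1)},\qquad A^n=I+J\mu^n(\lambda).\tag{5.2}$$
Here $\hat\sigma_\#$ denotes the image of a measure by $\hat\sigma$.

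**Proposition 5.2.** *For every $h>0$, the scheme (5.2) has a five-band matrix, preserves positivity, and conserves the integral of $1+h\lambda$ against $\rho^n$. Its steady states $\mu$ do not depend on $h$, and their fired and transmitted rates are equal. Under (2.1), they satisfy the conclusion of Theorem 3.4 as $\delta\to0$ and the box exhausts $\mathbb R^2$, without condition (3.3).*

*Proof.* The transposed matrix is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Its inverse is therefore nonnegative. Summing (5.2) over the grid gives the conservation law.

By this law, $\mu^{n+1}=\mu^n$ if and only if $\rho^{n+1}=\rho^n$. This in turn is equivalent to
$$\mu\bigl(\mathcal T_A\varphi+\lambda(\varphi\circ\hat\sigma-\varphi)\bigr)=0\quad\text{for all }\varphi,\qquad A=I+J\mu(\lambda).$$
These equations do not contain $h$, and mass is reset at the rate $\mu(\lambda)$. They are those of Lemma 3.1 with $\nu=\mu$, $\lambda_h=\lambda$ and $\theta=0$. The bound (3.5) then holds for every $R$, and the proofs of Section 3.2 apply unchanged. ∎

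## 6. Conclusion

For adaptive exponential neurons satisfying (2.1), we have proved exponential ergodicity of the isolated neuron, and subsequential convergence of the steady states of the scheme of [1] without a CFL condition.

When $c<1$ and $he^{v_{\max}}$ is not small, the scheme fails to transmit $\kappa\Theta h^c$ spikes per unit time to leading order, although it conserves mass and positivity. On sufficiently fine and wide grids, this is the dominant error of its steady states. For the parameters of the convergence test, the exponent is $1/e$. Moving the spiking rate into the diagonal of the implicit step removes the time error from the steady states.

Several questions remain. Our threshold $\delta_0$ is not explicit, and a rate in the mesh size would require more regularity of $\mu_A$. We have not proved that $\gamma$ is differentiable. For transients we have only a lower bound on the error, and we have not analysed the adaptive time stepping of [1].
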